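# What does it cost to assume exchangeability?

Claude

*Autonomous unpublished manuscript*

### An iterated logarithm for target encoding, and a reweighting that removes it

**Abstract.** Empirical-Bayes target encoders fit one prior to all levels of a categorical feature, although on real data a level's target rate usually depends on its popularity. We determine how much this can cost. For every popularity vector, the worst-case total excess log-loss of the nonparametric maximum likelihood (NPMLE) encoder, counted per level, equals to leading order the entropy of the level sizes rounded to powers of two. With $K$ levels of mean size $\bar n$, both large, the worst case per test row is asymptotic to $\log\min\{K,\log\bar n\}/\bar n$. For the beta prior fitted by type-II maximum likelihood, at moderate label rates, it is asymptotic to $(\log\bar n)/(2\bar n)$. Neither attains the minimax order $1/\bar n$. Dividing each level's log-likelihood by its size makes the NPMLE minimax up to a constant for every popularity vector, and leaves its target unchanged under exchangeability. The same entropy governs the worst-case bias of the NPMLE estimate of $I(X;Y)$. Finally, on every data set the NPMLE's leave-one-out log-loss is at most that of the constant predictor.

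## 1 Introduction

Target encoding predicts a binary label from a categorical feature by a smoothed label rate for each level (Micci-Barreca, 2001). In its empirical-Bayes form, a prior for the rates is fitted by marginal likelihood and each level receives its posterior mean. The likelihood presumes *exchangeability*: rare and popular levels draw their rates from the same law.

Hernández (2026) rejects this assumption on 21 of 23 real features. Yet in the same study the NPMLE, which relies on it, is never significantly worse than the fitted beta prior and is about as good as a prior that models popularity. That leaves three questions.

(a) How badly can these encoders do when the rates depend on popularity in an arbitrary way?

(b) Can the danger be read from the level sizes, before any label is seen?

(c) Can one prior be fitted so that the danger disappears?

**A logarithm, an iterated logarithm and a constant.** The table answers (a) and (c). It gives the largest excess log-loss per test row over populations with $K$ levels and overall label rate in $[1/4,3/4]$, as $K$ and the mean level size $\bar n$ tend to infinity.

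| Encoder | Worst-case excess log-loss, times $\bar n$ |
|---|---|
| Beta prior, type-II ML | $(\tfrac12+o(1))\log\bar n$ |
| NPMLE | $(1+o(1))\log\min\{K,\log\bar n\}$ |
| NPMLE with level weights $n_x^{-\gamma}$, fixed $0<\gamma\le1$ | $\Theta(1)$ |
| Best possible | $\Theta(1)$ |

The second row follows from our answer to (b), which is sharp for each popularity vector separately. Sort the levels into octaves of size. An octave holding a share $\rho$ of the levels can lose about $\log(1/\rho)$ nats per level, and no more. The reason is that larger levels pile up prior mass at a point, and this mass captures smaller levels lying a few standard errors away. The capture can be arranged in nearly all octaves at once, so the average loss is the entropy of the octave distribution. This entropy is bounded for Zipf popularities.

**What is borrowed and what is new.** We use the gradient condition for the NPMLE (Lindsay, 1983) and the Krichevsky–Trofimov bound. That a Bayes rule misses a spike of prior mass $\rho$ out to $\sqrt{2\log(1/\rho)}$ standard errors is familiar from sparse estimation (Donoho et al., 1992). Mixing over geometric scales is the classical source of iterated logarithms (Robbins and Siegmund, 1970). To our knowledge, the worst-case risks, the entropy formula, the weighted fit's guarantee and the leave-one-out bound are new.

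**Contributions.** (1) An inequality, valid for every table of counts, that limits how far an NPMLE posterior can sit from a level's own data (Section 4). (2) Matching upper and lower bounds for the NPMLE and the beta, with leading constants, and a minimax-order weighted NPMLE (Section 5). (3) A comparison with the constant predictor, and the worst-case bias of the information estimate (Section 6).

**Scope and organisation.** The target is binary and the results are theoretical. Section 2 reviews earlier work, Section 3 fixes notation, and Section 7 gives practical consequences and limitations. Proofs are in Appendix A.

## 2 Related work

**Target encoding.** Hernández (2026) is the closest work. It proves that the fitted beta is consistent when rates are exchangeable and levels have at most two rows. It also derives the oracle under popularity dependence, and measures the loss of the exchangeable fits on data. It does not bound that loss.

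**The NPMLE.** Regret bounds for the estimator of Kiefer and Wolfowitz (1956) allow arbitrary parameters when all units share one likelihood (Jiang and Zhang, 2009; Han et al., 2025). With unequal precisions, the bounds of Jiang (2020) and Soloff et al. (2021) take the parameters to be independent of the precisions. Without independence, comparing the fitted likelihood with that of the Jeffreys prior, or of one atom per level, gives about $\min\{\frac12\log\bar n,\log K\}$ nats per level in our setting. We replace the first term by $\log\log\bar n$ and show that the result is sharp.

**Precision that predicts the parameter.** Xie et al. (2012) tune shrinkage by unbiased risk estimation instead of marginal likelihood. Weinstein et al. (2018) group units by variance. Chen (2026) documents the harm that prior independence can do and models the dependence by a location-scale family, with a worst-case guarantee for a population version of that method. Efron and Morris (1972) and Koenker and Gu (2026) limit risk by modifying the decision rule. We ask instead what the unmodified fit loses, and our repair keeps a single prior and its Bayes rule.

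## 3 Setup

**Levels and the loss.** There are $K$ levels, with popularities $p_x>0$ and rates $q_x=P(Y=1\mid X=x)$. These are arbitrary fixed numbers, and $\mu=\sum_xp_xq_x$. Among $N$ independent rows, level $x$ occurs $n_x$ times with $k_x$ ones. Write $\lambda_x=Np_x$, $\bar n=N/K$ and $\hat q_x=k_x/n_x$. Let $\hat\mu$ be the observed label rate and $M$ the number of seen levels.

With $h$ the binary entropy and $\mathrm{kl}$ the binary divergence, both in nats, an encoder $(r_x)$ has excess cross-entropy
$$\mathrm{eCE}=\mathbb E\sum_xp_x\,\mathrm{kl}(q_x\|r_x).$$
The constant predictor $\mu$ has $\mathrm{eCE}=I(X;Y)$.

**Fitted priors.** Put $L_x(q)=q^{k_x}(1-q)^{n_x-k_x}$ and $L_x(\pi)=\int L_x\,d\pi$. Sums of data-dependent likelihood terms run over seen levels.

For $0\le\gamma\le1$, a *$\gamma$-NPMLE* is any measurably chosen maximiser $\hat\pi$ of
$$\sum_xw_x\log L_x(\pi),\qquad w_x=n_x^{-\gamma},$$
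over all laws on $[0,1]$. The *NPMLE* is the case $\gamma=0$.

The *baseline* is $B_{\hat\mu,\hat s}$, where $B_{\mu,s}=\mathrm{Beta}(\mu s,(1-\mu)s)$ and $\hat s\in[0,\infty]$ maximises the unweighted likelihood. Boundary cases are understood as weak limits.

Write $\langle g\rangle_x$ for the posterior expectation of $g(q)$ at level $x$ under the fitted prior. The encoder $r_x$ is $\langle q\rangle_x$ clipped to $[\eta/(n_x+1),\,1-\eta/(n_x+1)]$, for any fixed $\eta\in(0,\frac12]$. Some clipping is needed, since an all-zero sample gives the prediction $0$ and hence infinite expected loss. Throughout, $C$ denotes constants depending only on $\eta$ and on an accuracy $\varepsilon$.

**Definition 1 (Octave entropy).** Let $\omega_x=\min\{\lambda_x,1\}$ and $K_*=\sum_x\omega_x$. The octave of $t\ge0$ is $j(t)=\lfloor\log_2\max\{t,1\}\rfloor$. Put
$$\rho_j=\frac1{K_*}\sum_{x:\,j(\lambda_x)=j}\omega_x,\qquad \mathcal H=\sum_j\rho_j\log\frac1{\rho_j}.$$
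The sample version $\hat{\mathcal H}$ is the entropy of $j(n_x)$ for a uniformly chosen seen level.

Here $1\le K_*\le K$ and $(1-e^{-1})K_*\le\mathbb EM\le K_*$, so $K_*$ is an effective number of levels. It sets the scale of the problem, by a standard calculation.

**Lemma 1 (Minimax order).** *For every $p$, Laplace's rule $(k_x+1)/(n_x+2)$ has $\mathrm{eCE}\le K_*/N$ for all $q$. Every encoder has $\sup_q\mathrm{eCE}\ge K_*/(9N)$.*

**Misfit.** We measure the distance between the posteriors and the data by
$$D_x(q)=n_x\,\mathrm{kl}(\hat q_x\|q)=\log\frac{L_x(\hat q_x)}{L_x(q)},\qquad \mathcal D=\sum_x\langle D_x\rangle_x .$$

**Lemma 2 (From misfit to test loss).** *For every $\varepsilon\in(0,1)$ and every data-dependent prior with all $L_x(\pi)>0$,*
$$N\,\mathrm{eCE}\le(1+\varepsilon)\,\mathbb E\mathcal D+CK_*.$$
*Moreover, $\mathbb E[M\hat{\mathcal H}]\le K_*(\mathcal H+5)$.*

## 4 Blurring the fitted prior

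No blurring of a $\gamma$-NPMLE can raise its objective. We blur at the resolution of $m$ rows, replacing a point $q$ by
$$\kappa_{m,q}=\mathrm{Beta}\big(mq+1,\ m(1-q)+1\big).$$
Levels much smaller than $m$ hardly notice, while a badly fitted level of size near $m$ gains exponentially. To state this, let
$$c(\tau)=\tau\log(1+1/\tau)=\int_0^1\frac{\tau}{t+\tau}\,dt,$$
which increases from $0$ to $1$ on $(0,\infty)$.

**Lemma 3 (Beta kernel).** *If $m>0$, $n_x\ge1$ and $L_x(q)>0$, then*
$$L_x(\kappa_{m,q})\ \ge\ \frac m{m+n_x}\,L_x(q)\,\exp\big\{(1-c(m/n_x))\,D_x(q)\big\}.$$

**Proposition 1 (One inequality per scale).** *For every table of counts, every $\gamma$-NPMLE and every $m>0$,*
$$\sum_xw_x\,\frac m{m+n_x}\,\Big\langle e^{(1-c(m/n_x))D_x}\Big\rangle_x\ \le\ \sum_xw_x. \tag{1}$$

Taking $m$ proportional to $2^j$ isolates one octave.

**Corollary 1 (Entropy bound).** *For the NPMLE, every $\tau>0$ and every $j$,*
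$$\sum_{x:\,j(n_x)=j}\big\langle e^{(1-c(\tau))D_x}\big\rangle_x\le(1+2/\tau)M. \tag{2}$$
*Consequently*
$$\mathcal D\le M\,\frac{\hat{\mathcal H}+\log(1+2/\tau)}{1-c(\tau)}. \tag{3}$$

The right side of (3) involves no labels.

## 5 The worst case

### 5.1 The NPMLE pays the entropy

Our main result is that the entropy in (3) is attained by the test loss, whatever the popularities.

**Proposition 2 (The price of exchangeability).** *For every $\varepsilon\in(0,1)$ there is a $C$ such that, for all $N$, $K$ and $p$, the NPMLE encoder satisfies*
$$(1-\varepsilon)\mathcal H-C\ \le\ \frac N{K_*}\,\sup_q\mathrm{eCE}\ \le\ (1+\varepsilon)\mathcal H+C .$$
*The lower bound is attained with each $q_x\in[\frac12,\frac34]$ a function of $p_x$, and holds for every choice of maximiser.*

With Lemma 1, the worst case is therefore of order $(1+\mathcal H)K_*/N$. The same displayed bounds hold for the regret against the popularity-aware oracle of Hernández (2026). Indeed, that oracle is the best function of a level's counts, so it does at least as well as Laplace's rule.

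The lower bound places the levels of octave $j$ just under $\sqrt{2\log(1/\rho_j)}$ standard errors above $\frac12$. Seen from octave $j$, much larger levels sit at $\frac12$, and (2) forces the fitted prior to put mass there. Octave $j$ escapes that mass only if the prior gives its own neighbourhood far more than the share $\rho_j$. These neighbourhoods overlap little, so few octaves can escape.

**Corollary 2 (An iterated logarithm).** *As $K\to\infty$ and $\bar n\to\infty$, the NPMLE encoder has*
$$\sup_{p,q}\mathrm{eCE}\sim\frac{\log\min\{K,\log\bar n\}}{\bar n}.$$
*The same holds with the supremum restricted to $\mu\in[\frac14,\frac34]$.*

*Remark 1 (Zipf popularities).* Let $p_x\propto x^{-\alpha}$ for $x\le K$, with $\alpha\ge0$. The average of $\log(x_0/x)$ over $x\le x_0$ is at most $1$. Hence the mean height of $\rho$ above its lowest occupied octave is $O(1+\alpha)$, and $\mathcal H\le\log(1+\alpha)+O(1)$ uniformly in $N$ and $K$. On such features the NPMLE is minimax up to a constant, however strongly the rates depend on popularity.

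### 5.2 The beta pays a full logarithm

**Proposition 3 (Worst case of the baseline).** *As $K\to\infty$ and $\bar n\to\infty$, the baseline encoder has*
$$\sup_{p,q:\ \mu\in[1/4,\,3/4]}\mathrm{eCE}\sim\frac{\log\bar n}{2\bar n}.$$

Two popularities suffice for the lower bound. Each large level with rate $\frac12$ contributes about $\frac12\log\bar n$ nats of evidence for a very large $s$. Together, these levels outvote a minority of small levels whose labels are deterministic. The baseline then recovers at most a vanishing share of $I(X;Y)$. On the same population $\mathcal H\le\log2$, so the NPMLE recovers nearly all of it.

### 5.3 Weighting removes the price

The damage is done by large levels to small ones, which suggests giving large levels less weight.

**Proposition 4 (Weighted NPMLE).** *Let $0<\gamma\le1$. On every table, every $\gamma$-NPMLE has $\mathcal D\le2M/\gamma$. Hence, for all $N$, $p$ and $q$,*
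$$\mathrm{eCE}\le\frac C\gamma\cdot\frac{K_*}N,$$
*with $C$ depending only on $\eta$.*

The large levels remain well fitted because the fine adjustments they need cost the small levels almost nothing.

*Remark 2 (The target is unchanged).* Suppose the $q_x$ are independent draws from $\pi$. The weights depend only on sizes, and by Gibbs' inequality $\pi$ maximises the expected log-likelihood of each size. So the expected objective has the same maximisers for every $\gamma$.

## 6 Sparse features and information

### 6.1 Comparison with the constant predictor

When most levels are singletons, $K_*/N$ is near $1$ and Section 5 says little. The relevant competitor is then the constant predictor.

Let $r_\pi(k,n)$ be the unclipped posterior mean under $\pi$. Keep the prior fixed and predict each row from the other rows of its level. The resulting loss is
$$\mathrm{LOO}(\pi)=\frac1N\sum_x\Big[k_x\log\frac1{r_\pi(k_x-1,n_x-1)}+(n_x-k_x)\log\frac1{1-r_\pi(k_x,n_x-1)}\Big],$$
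where terms with coefficient zero are omitted.

**Proposition 5 (No worse than ignoring the feature).**

(i) *On every table, every NPMLE has $\mathrm{LOO}(\hat\pi)\le h(\hat\mu)$.*

(ii) *For any $p$ and $q$, let $\pi^\circ$ maximise the expected unweighted log-likelihood of $N+1$ rows. With $N$ training rows, the encoder $r_{\pi^\circ}(k_x,n_x)$ has $\mathrm{eCE}\le I(X;Y)$.*

*Remark 3 (Moment matching has no such guarantee).* Take exchangeable rates with law $(1-\theta/n)\delta_{1/n}+(\theta/n)\delta_1$, for fixed $\theta>0$ and $n\to\infty$. The constant predictor loses $(\theta+o(1))(\log n)/n$. The beta with the same two moments has $s\to1/\theta$, so it predicts $\Theta(n^{-2})$ after $n$ zeros. A level seen $n$ times has rate $1/n$ and shows only zeros with probability tending to $e^{-1}$. On such sizes the matched beta therefore loses at least $(e^{-1}-o(1))(\log n)/n$, which is arbitrarily many times worse when $\theta$ is small.

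### 6.2 The information estimate

The NPMLE estimate of $I(X;Y)$ used by Hernández (2026) is
$$\hat I=h(\hat\mu)-\sum_x\frac{n_x}N\langle h\rangle_x.$$
The plug-in estimate $\hat I_{\rm plug}$ has $h(\hat q_x)$ in place of $\langle h\rangle_x$.

**Proposition 6 (Bias without exchangeability).** *On every table, $\hat I=\hat I_{\rm plug}-\mathcal D/N$. The upward bias of $\hat I$ is at most $K_*/N$. For every $p$ and $\varepsilon\in(0,1)$, its downward bias satisfies*
$$(1-\varepsilon)\mathcal H-C\ \le\ \frac N{K_*}\sup_q\big(I(X;Y)-\mathbb E\hat I\big)\ \le\ (1+\varepsilon)\mathcal H+C .$$

## 7 Discussion

**The richer prior is the safer one.** One might expect a one-parameter prior to withstand a false assumption better than a nonparametric one. In the worst case the order is reversed. The beta must serve all level sizes with one concentration, while the NPMLE can give each octave its own atoms at a cost of $\log(1/\rho_j)$ per level.

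**A practical recipe.**

1. Compute $\hat{\mathcal H}$ from the level counts.
2. If it is small, (3) limits the NPMLE's misfit, whatever a test of exchangeability reports.
3. For a guarantee free of $\hat{\mathcal H}$, weight level $x$ by $1/n_x$. The fit is still a concave maximisation.

**Normal means.** Let $Z_x\sim\mathcal N(\theta_x,1/n_x)$ and $D_x(\theta)=n_x(Z_x-\theta)^2/2$. With the kernel $\mathcal N(\theta,1/m)$, Lemma 3 is replaced by the identity
$$L_x(\kappa)=\sqrt{\frac m{m+n_x}}\;L_x(\theta)\,e^{n_xD_x(\theta)/(m+n_x)}.$$
The proof of Proposition 4 for $\gamma=1$ then gives $\sum_xn_x(\langle\theta\rangle_x-Z_x)^2\le K$. So the variance-weighted NPMLE has precision-weighted squared error risk at most $4K$, four times that of the raw estimates, for all means and variances.

**Limitations.**

- *Constants.* The additive constant in the lower bound is large. The iterated logarithm describes growth and need not be visible at realistic sizes.
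- *Exact maximisers.* The prior ranges over all laws on $[0,1]$. A fixed grid adds an error that we do not bound.
- *Efficiency.* We do not quantify the variance that weighting adds under exchangeability. Nor does a bound of order $K_*/N$ exclude useful gains from modelling popularity.
- *Proposition 5.* It concerns the unweighted NPMLE, and its test-loss form concerns the population fit.

## A Proofs

We use three standard facts.

- $2(u-q)^2\le\mathrm{kl}(u\|q)\le(u-q)^2/(q(1-q))$. In particular, $\mathbb E[D_x(q_x)\mid n_x]\le1$.
- If $k\sim\mathrm{Bin}(n,q)$, then $\mathbb E[1/(k+1)]\le1/((n+1)q)$.
- A binomial variable with mean $a$ falls below $a/(1+\varepsilon)$ with probability at most $e^{-\varepsilon^2a/8}$, for $0<\varepsilon\le1$.

### A.1 Section 3

**Proof of Lemma 1.** Given $n_x=n$, the expected $\chi^2$ divergence of Laplace's rule is
$$q^2\,\mathbb E\frac{n+2}{k+1}+(1-q)^2\,\mathbb E\frac{n+2}{n-k+1}-1\le\frac1{n+1}.$$
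Also $\lambda_x\mathbb E[1/(n_x+1)]\le\omega_x$, which gives the upper bound.

For the lower bound, draw the $q_x$ independently and uniformly. The mean posterior variance after $n$ rows is $1/(6(n+2))$. By Pinsker's and Jensen's inequalities, the Bayes value of $N\,\mathrm{eCE}$ is at least $\sum_x\lambda_x/(3(\lambda_x+2))\ge K_*/9$. ∎

**Proof of Lemma 2.** Fix a level, drop its subscript and condition on $n\ge1$. Convexity gives $n\,\mathrm{kl}(\hat q\|\langle q\rangle)\le\langle D\rangle$. Clipping retains at least a fraction $n/(n+1)$ of each label's predicted probability, so
$$n\,\mathrm{kl}(\hat q\|r)\le\langle D\rangle+1.$$

Let $\phi(a,b)=a\log(a/b)-a+b\ge0$. Then $n\,\mathrm{kl}(u\|r)=\phi(nu,nr)+\phi(n-nu,n-nr)$, and both second arguments are at least $\eta/2$. With $a=nq$, we claim that
$$\mathbb E\sup_{b\ge\eta/2}\big[\phi(a,b)-(1+\varepsilon)\phi(k,b)\big]\le C. \tag{4}$$
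This is trivial for $a=0$, so let $a>0$.

If $k\ge a/(1+\varepsilon)$, put $k'=k+(k-a)/\varepsilon\ge0$. Since $a+\varepsilon k'=(1+\varepsilon)k$,
$$\phi(a,b)+\varepsilon\phi(k',b)=(1+\varepsilon)\phi(k,b)+\phi(a,k)+\varepsilon\phi(k',k).$$
Using $\phi(u,k)\le(u-k)^2/k$, the bracket in (4) is at most $4(k-a)^2/(\varepsilon a)$. This has mean at most $4/\varepsilon$.

If $k<a/(1+\varepsilon)$, the bracket is at most $\int_k^a\log(t/b)\,dt\le a\log_+(2a/\eta)$. This case has probability at most $e^{-\varepsilon^2a/8}$, and (4) follows.

Applying (4) to both labels and averaging over $n$ gives
$$\mathbb E[n\,\mathrm{kl}(q\|r)]\le(1+\varepsilon)\,\mathbb E[\langle D\rangle;\,n\ge1]+C\omega.$$
On $\{n\ge\lambda/(1+\varepsilon)\}$ we have $\lambda\,\mathrm{kl}(q\|r)\le(1+\varepsilon)n\,\mathrm{kl}(q\|r)$. The complementary event contributes at most $\lambda e^{-\varepsilon^2\lambda/8}\log((\lambda+1)/\eta)\le C\omega$ to $\mathbb E[\lambda\,\mathrm{kl}(q\|r)]$. Summing over levels and rescaling $\varepsilon$ proves the first claim.

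For the second, $\nu_j=\frac13\sum_i2^{-|i-j|}\rho_i$ has total mass at most $1$. With $\lambda'_x=\max\{\lambda_x,1\}$, Gibbs' inequality gives
$$M\hat{\mathcal H}\le\sum_{n_x\ge1}\log\frac1{\nu_{j(n_x)}}\le\sum_{n_x\ge1}\Big[\log\frac1{\rho_{j(\lambda_x)}}+\log6+\frac{n_x}{\lambda_x'}+\frac{\lambda_x'}{n_x}\Big].$$
Now use $P(n_x\ge1)\le\omega_x$, $\mathbb E[n_x/\lambda'_x]=\omega_x$ and $\mathbb E[\lambda'_x/n_x;\,n_x\ge1]\le2\omega_x$. ∎

### A.2 Section 4

**Proof of Lemma 3.** Drop the subscript. Let $g(z)=\Gamma(z+1)e^zz^{-z}$, with $g(0)=1$, and $G(a,b)=g(a)g(b)/g(a+b)$. The beta function satisfies
$$\mathrm B(a+1,b+1)=\frac{G(a,b)}{a+b+1}\,\exp\Big\{-(a+b)\,h\Big(\frac a{a+b}\Big)\Big\}.$$
The ratio $g(z+1)/g(z)=e(1+1/z)^{-z}$ is decreasing. Hence $G$ does not decrease when either argument is raised by $1$.

Take $a=mq$, $b=m(1-q)$ and $\tau=m/n$. Since $L(\hat q)=e^{-nh(\hat q)}$,
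$$L(\kappa_{m,q})=\frac{\mathrm B(a+k+1,\,b+n-k+1)}{\mathrm B(a+1,b+1)}\ge\frac{m+1}{m+n+1}\,L(\hat q)\,e^{-nJ},$$
where
$$J=(1+\tau)\,h\Big(\frac{\hat q+\tau q}{1+\tau}\Big)-h(\hat q)-\tau h(q).$$
As $L(\hat q)=L(q)e^{D(q)}$, it remains to show that $J\le c(\tau)\,\mathrm{kl}(\hat q\|q)$.

If $q\in\{0,1\}$, then $\hat q=q$ and both sides vanish. Otherwise $J=f(\hat q,q)+f(1-\hat q,1-q)$, with
$$f(u,q)=u\log u+\tau q\log q-(u+\tau q)\log\frac{u+\tau q}{1+\tau}.$$
Both $f$ and $\phi$ vanish at $u=q$, together with their first derivatives in $u$. Taylor's formula gives
$$f(u,q)=\int_q^u\frac{u-t}t\cdot\frac{\tau q}{t+\tau q}\,dt,\qquad\phi(u,q)=\int_q^u\frac{u-t}t\,dt .$$
For $u\ge q$, the extra factor is at most $\tau/(1+\tau)\le c(\tau)$. For $u<q$, $f$ is the integral over $[0,q]$ of the increasing function $(1-u/t)_+$ times the decreasing function $\tau q/(t+\tau q)$. The latter has average $c(\tau)$, so Chebyshev's integral inequality applies. In both cases $f\le c(\tau)\phi$. Summing over the two labels finishes the proof. ∎

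**Proof of Proposition 1.** Differentiating the objective along the segment from $\hat\pi$ to any prior $\pi$ gives the gradient condition
$$\sum_xw_x\frac{L_x(\pi)}{L_x(\hat\pi)}\le\sum_xw_x. \tag{5}$$
Take $\pi=\int\kappa_{m,q}\,\hat\pi(dq)$ and apply Lemma 3 under the integral. ∎

We record a consequence of (5) for $\gamma=0$. The polynomial $\Psi(q)=\sum_xL_x(q)/L_x(\hat\pi)$ is at most $M$ on $[0,1]$ and has $\hat\pi$-integral $M$. So $\Psi=M$ almost everywhere under $\hat\pi$, and for every Borel set $V$,
$$M\hat\pi(V)=\sum_x\langle\mathbf 1_V\rangle_x. \tag{6}$$

**Proof of Corollary 1.** Take $m=\tau2^j$ in (1) and keep only octave $j$. There $m/(m+n_x)\ge\tau/(\tau+2)$ and $c(m/n_x)\le c(\tau)$, which gives (2). If the octave has $M_j$ seen levels, Jensen's inequality bounds its contribution to $(1-c(\tau))\mathcal D$ by $M_j\log((1+2/\tau)M/M_j)$. Sum over $j$. ∎

### A.3 Section 5

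**Proof of Proposition 2.** The upper bound follows from (3) with $\tau$ small and both parts of Lemma 2.

For the lower bound, fix $\varepsilon\le1/20$ and an integer $d$ with $2^{d-1}\ge81/\varepsilon^2$. Let $\Lambda$ be sufficiently large in terms of $\varepsilon$ alone. In this proof, a level's octave is $j(\lambda_x)$. An octave $j\ge1$ then contains exactly $K_*\rho_j$ levels. For occupied octaves put
$$\ell_j=\log(1/\rho_j),\qquad\sigma_j=\sqrt{\ell_j2^{-j}}.$$
Call $j$ *active* if $\Lambda\le\ell_j\le j$. Call it *good* if, in addition, $\sum_{i\ge j+d}\rho_i\ge\rho_j^{\varepsilon/2}$.

Set $q_x=\frac12+\delta_x$. Outside active octaves take $\delta_x=0$. In an active octave $j$, define $\delta_x>0$ by
$$2\lambda_x\delta_x^2=e^{-10\varepsilon}\ell_j.$$
Then $\sigma_j/3\le\delta_x\le\sigma_j$ and $\sigma_j^2\le\Lambda2^{-\Lambda}$, so $q_x\le\frac34$. Define the *core* and the *shell* of an active octave by
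$$V_j=\{q:|q-\tfrac12|\le\varepsilon\sigma_j/3\},\qquad T_j=\{q:\varepsilon\sigma_j/3<q-\tfrac12\le4\sigma_j\}.$$

*Step 1: good octaves carry the entropy.* Octaves with $\ell_j<\Lambda$ contribute at most $\Lambda$ to $\mathcal H$. Those with $\ell_j>j$ contribute at most $\sum_je^{-j/2}<3$.

Let $j$ be active but not good, and put $Q_j=\sum_{i\ge0}\rho_{j+id}$. Then $Q_j\le2\rho_j^{\varepsilon/2}$ and $Q_j-Q_{j+d}=\rho_j$, so
$$\rho_j\ell_j\le\frac2\varepsilon\,\rho_j\log\frac2{Q_j}\le\frac2\varepsilon\int_{Q_{j+d}}^{Q_j}\log\frac2u\,du.$$
Within a residue class modulo $d$, these integrals sum to less than $2$. Therefore
$$\sum_{j\text{ good}}\rho_j\ell_j\ge\mathcal H-C. \tag{7}$$

*Step 2: few shells are heavy.* Call an active octave *heavy* if $\hat\pi(T_j)>\rho_j^{1-\varepsilon}$. Then
$$\sum_{j\text{ heavy}}\rho_j\ell_j\le\sum_{j\text{ active}}\hat\pi(T_j)\,\ell_je^{-\varepsilon\ell_j}\le\sup_{t>0}\sum_{j:\,1/2+t\in T_j}\ell_je^{-\varepsilon\ell_j}.$$
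If $\frac12+t\in T_j$, then $y_j=2^jt^2$ satisfies $y_j/16\le\ell_j\le9y_j/\varepsilon^2$. Since the $y_j$ double, $\sum_jy_je^{-\beta y_j}\le2/\beta$ for every $\beta>0$. So on every sample,
$$\sum_{j\text{ heavy}}\rho_j\ell_j\le288/\varepsilon^3. \tag{8}$$

*Step 3: the core of a good octave has mass.* We show that for each good $j$,
$$P\big(\hat\pi(V_j)\ge\rho_j^\varepsilon\big)\ge1-2\varepsilon. \tag{9}$$
Put $t=\varepsilon\sigma_j/9$ and $n_0=2^{j+d-1}$, so that $n_0t^2\ge\ell_j$. Let $U$ be the set of levels in octaves $i\ge j+d$ with $\delta_x\le t$.

If a level of octave $i$ has $\delta_x>t$, then $\sigma_i>t$, that is, $\rho_i<e^{-2^it^2}$. Such octaves $i\ge j+d$ have total share at most $\rho_j$. Hence
$$|U|\ge K_*(\rho_j^{\varepsilon/2}-\rho_j)\ge K_*\rho_j^{\varepsilon/2}/2.$$

By Chebyshev's and Hoeffding's inequalities, each $x\in U$ has $n_x\ge n_0$ and $|\hat q_x-\frac12|\le2t$, except with probability at most $4/\lambda_x+2e^{-2\ell_j}\le\varepsilon/2$. Apply Markov's inequality to the number of failures and to $M$. With probability at least $1-2\varepsilon$, at least half of $U$ has both properties and $M\le K_*/\varepsilon$.

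Since $c(\frac14)<\frac12$, inequality (2) with $\tau=\frac14$ and Pinsker's inequality give, on every sample,
$$\sum_{x:\,n_x\ge n_0}\big\langle\mathbf 1\{|q-\hat q_x|>t\}\big\rangle_x\le9M\sum_{i\ge j+d-1}e^{-2^it^2}\le18M\rho_j.$$
The core has radius $3t$. So on the event just described, (6) gives
$$\hat\pi(V_j)\ge\frac{|U|}{2M}-18\rho_j\ge\frac\varepsilon4\rho_j^{\varepsilon/2}-18\rho_j\ge\rho_j^\varepsilon,$$
using $\rho_j\le e^{-\Lambda}$. This proves (9).

*Step 4: capture.* Call a level $x$ of an active octave $j$ *typical* if $|n_x/\lambda_x-1|\le\varepsilon$ and $|\hat q_x-q_x|\le\varepsilon\delta_x$. Since $\lambda_x\ge2^\Lambda$ and $\lambda_x\delta_x^2\ge\Lambda/4$, this has probability at least $1-\varepsilon$.

Suppose that $x$ is typical, $j$ is not heavy and $\hat\pi(V_j)\ge\rho_j^\varepsilon$. For $q\in V_j$ we have $|\hat q_x-q|\le(1+2\varepsilon)\delta_x$. Both points lie within $2\sigma_j$ of $\frac12$, where $\mathrm{kl}(u\|q)\le2(1+\varepsilon)(u-q)^2$. Therefore
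$$D_x(q)\le(1+\varepsilon)^2(1+2\varepsilon)^2e^{-10\varepsilon}\ell_j\le e^{-4\varepsilon}\ell_j\le(1-3\varepsilon)\ell_j.$$
It follows that $\int e^{-D_x}d\hat\pi\ge\rho_j^{1-2\varepsilon}$.

For $q=\frac12+z\sigma_j$ with $z>4$, we have $q-\hat q_x\ge z\sigma_j/2$ and $n_x\ge2^{j-1}$. Thus $D_x(q)\ge\ell_jz^2/4$, and $(q-\frac12)e^{-D_x(q)}\le4\sigma_j\rho_j$.

Splitting the posterior mean at the two ends of the shell,
$$\langle q\rangle_x-\frac12\le\frac{\varepsilon\sigma_j}3+\frac{4\sigma_j(\rho_j^{1-\varepsilon}+\rho_j)}{\rho_j^{1-2\varepsilon}}\le\frac{\varepsilon\sigma_j}3+8\sigma_j\rho_j^\varepsilon\le2\varepsilon\delta_x .$$
Clipping gives $r_x\le\max\{\langle q\rangle_x,\frac12\}$. By Pinsker's inequality,
$$\lambda_x\,\mathrm{kl}(q_x\|r_x)\ge(1-2\varepsilon)^2e^{-10\varepsilon}\ell_j.$$

*Step 5: summation.* For a level in a good octave, typicality and the event in (9) hold together with probability at least $1-3\varepsilon$. Sum Step 4 over these levels and subtract the heavy octaves:
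$$\frac{N\,\mathrm{eCE}}{K_*}\ge(1-2\varepsilon)^2e^{-10\varepsilon}\Big[(1-3\varepsilon)\sum_{j\text{ good}}\rho_j\ell_j-\mathbb E\sum_{j\text{ heavy}}\rho_j\ell_j\Big].$$
By (7) and (8), this is at least $(1-17\varepsilon)\mathcal H-C$. Rescale $\varepsilon$. ∎

**Proof of Corollary 2.** At most $K$ octaves are occupied, so $K_*\mathcal H\le K\log K$. Put $J=\log_2(1+\bar n)$. By concavity, $\sum_xj(\lambda_x)\le KJ$. Gibbs' inequality against the geometric law with mean $J$ gives
$$K_*\mathcal H\le\sum_x\omega_x\big[\log(J+1)+j(\lambda_x)/J\big]\le K[\log(J+1)+1].$$

Conversely, split the levels as evenly as possible into $J'=\min\{K,\lfloor\log_2\bar n\rfloor\}$ groups, with popularity doubling from each group to the next. The largest $\lambda_x$ is at least $\bar n$, so all are at least $2$. Thus $K_*=K$, the groups occupy distinct octaves, and $\mathcal H\ge\log(J'/2)$. Apply Proposition 2 and let $\varepsilon\to0$. ∎

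**Proof of Proposition 3.** *Upper bound.* If $\hat\mu\in\{0,1\}$, then $\mathcal D=0$. Otherwise, Jensen's inequality and the optimality of $\hat s$ give
$$\mathcal D\le\sum_x\log\langle e^{D_x}\rangle_x\le\sum_x\log\frac{L_x(\hat q_x)}{L_x(B_{\hat\mu,\hat s})}\le\sum_x\log\frac{L_x(\hat q_x)}{L_x(B_{\hat\mu,1/2})}.$$
Since $\mathrm B(a,b)\le1/a+1/b$, the density of $B_{\hat\mu,1/2}$ is at least $\hat\mu(1-\hat\mu)$ times that of $\mathrm{Beta}(\frac12,\frac12)$. The Krichevsky–Trofimov bound (Willems et al., 1995) states that
$$L_x\big(\mathrm{Beta}(\tfrac12,\tfrac12)\big)\ge\frac{L_x(\hat q_x)}{2\sqrt{n_x}}\qquad(n_x\ge1).$$
Hence
$$\mathcal D\le\frac12\sum_{n_x\ge1}\log n_x+K\log\frac2{\hat\mu(1-\hat\mu)}.$$
The first term has mean at most $\frac K2\log(1+\bar n)$. The last logarithm is at most $\log(4N)$, and is bounded unless $|\hat\mu-\mu|>\frac18$. That event has probability at most $2e^{-N/32}$. So $\mathbb E\mathcal D\le\frac K2\log(1+\bar n)+O(K)$, and Lemma 2 applies.

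*Lower bound.* Fix $\varepsilon<\frac12$. Give $K_0=\lceil\varepsilon K\rceil$ *small* levels the rate $1$ and mean size $\lambda_0$, where
$$K_0\lambda_0\log2=(1-2\varepsilon)\tfrac K2\log\bar n.$$
Give the remaining *large* levels the rate $\frac12$ and a common mean size $\lambda_1\asymp\bar n$. Then $\mu\to\frac12$.

Because $\hat\mu$ maximises the pooled likelihood, the log-likelihood at $s$ minus that at $s=\infty$ is at most
$$\sum_xD_x(\tfrac12)-\sum_x\log\frac{L_x(\hat q_x)}{L_x(B_{\hat\mu,s})}. \tag{10}$$
In the first sum, the small levels contribute $\log2$ per row and the large ones contribute $O_p(K)$ in total. That sum is therefore $(1-2\varepsilon+o_p(1))\frac K2\log\bar n$.

Every term of the second sum is nonnegative. Let $s\le s_0=(\log\bar n)^2$. For $s>0$, the log-density of $B_{\hat\mu,s}$ is $8(s+2)$-Lipschitz on $[\frac18,\frac78]$. So the density is at most $8e(s_0+2)$ on $[\frac14,\frac34]$. For $s=0$ that interval has no mass.

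All but $o_p(K)$ large levels have $n_x\ge\lambda_1/2$ and $|\hat q_x-\frac12|\le\frac18$. For these, Pinsker's inequality gives
$$\frac{L_x(B_{\hat\mu,s})}{L_x(\hat q_x)}\le O\Big(\frac{s_0}{\sqrt{n_x}}\Big)+e^{-n_x/32}\le\bar n^{-1/2+o(1)}.$$
The second sum in (10) is thus at least $(1-\varepsilon-o_p(1))\frac K2\log\bar n$, uniformly in $s\le s_0$. It follows that $P(\hat s>s_0)\to1$.

On that event, a small level has $\langle q\rangle_x\le\hat\mu+n_x/s_0=\frac12+o_p(1)$, since $\lambda_0=O(\log\bar n)$. Its loss $\mathrm{kl}(1\|r_x)$ is then at least $\log2-o_p(1)$. Hence $N\,\mathrm{eCE}\ge(1-2\varepsilon-o(1))\frac K2\log\bar n$. Let $\varepsilon\to0$. ∎

**Proof of Proposition 4.** We have
$$1-c(\tau)=\int_0^1\frac t{t+\tau}\,dt\ge\frac1{2(1+\tau)}.$$
Using this and $e^z\ge1+z$ in (1),
$$\frac12\sum_xw_x\frac{m\,n_x}{(m+n_x)^2}\langle D_x\rangle_x\le\sum_xw_x\frac{n_x}{m+n_x}.$$
For $\gamma=1$, multiply by $m$ and let $m\to\infty$ to get $\mathcal D\le2M$.

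For $0<\gamma<1$, multiply by $m^{\gamma-1}$ and integrate over $m>0$. Substituting $m=\tau n_x$ in each term cancels its weight, and leaves
$$\frac{\mathcal D}2\int_0^\infty\frac{\tau^\gamma}{(1+\tau)^2}\,d\tau\le M\int_0^\infty\frac{\tau^{\gamma-1}}{1+\tau}\,d\tau.$$
Both integrals are finite. By parts, the left one is $\gamma$ times the right one, so $\mathcal D\le2M/\gamma$. Lemma 2 with $\varepsilon=\frac12$ gives the risk bound. ∎

### A.4 Section 6

**Proof of Proposition 5.** (i) Push $\hat\pi$ forward by $q\mapsto q+t(1-q)$, for $t\in[0,1]$. At $t=0$, the $t$-derivative of $L_x(q+t(1-q))$ is
$$k_xq^{k_x-1}(1-q)^{n_x-k_x}-n_xL_x(q).$$
The log-likelihood cannot increase, so
$$\sum_x\frac{k_x}{r_{\hat\pi}(k_x-1,n_x-1)}\le N.$$
Since $\sum_xk_x=N\hat\mu$, Jensen's inequality bounds the contribution of the ones to $\mathrm{LOO}$ by $\hat\mu\log(1/\hat\mu)$. Exchanging the labels bounds that of the zeros by $(1-\hat\mu)\log(1/(1-\hat\mu))$.

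(ii) The argument is unchanged if the pairs $(n,k)$ carry nonnegative real multiplicities. Apply it to the expected table of $N+1$ rows, whose label rate is $\mu$ and whose maximiser is $\pi^\circ$.

By symmetry of the rows, the leave-one-out loss of that table is the expected loss of predicting row $N+1$ from the first $N$. This is the $n+1$ shift of Hernández (2026). That loss equals $H(Y\mid X)+\mathrm{eCE}$, which is therefore at most $h(\mu)$. ∎

**Proof of Proposition 6.** For $0<q<1$,
$$D_x(q)=n_xh(q)-n_xh(\hat q_x)-(k_x-n_xq)\log\frac q{1-q}.$$
The polynomial $\Psi$ is maximal at $\hat\pi$-almost every $q$. At such points in $(0,1)$ its derivative vanishes, that is,
$$\sum_x(k_x-n_xq)\frac{L_x(q)}{L_x(\hat\pi)}=0.$$
At $q\in\{0,1\}$, every level with $L_x(q)>0$ has $D_x(q)=h(q)=h(\hat q_x)=0$. Multiply the first display by $L_x(q)/L_x(\hat\pi)$, sum over $x$ and integrate against $\hat\pi$. This gives
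$$\mathcal D=\sum_xn_x\big(\langle h\rangle_x-h(\hat q_x)\big)=N(\hat I_{\rm plug}-\hat I).$$

Next,
$$N\big(\mathbb E\hat I_{\rm plug}-I(X;Y)\big)=\mathbb E\sum_xD_x(q_x)-N\,\mathbb E\,\mathrm{kl}(\hat\mu\|\mu)\in[-1,K_*].$$
This bounds the upward bias of $\hat I$. It also shows that $N(I(X;Y)-\mathbb E\hat I)$ is within $K_*$ of $\mathbb E\mathcal D$.

By (3) and the second part of Lemma 2, $\mathbb E\mathcal D\le K_*((1+\varepsilon)\mathcal H+C)$ for every $q$. For the rates constructed in Proposition 2, the first part of Lemma 2 gives $\mathbb E\mathcal D\ge K_*((1-\varepsilon)\mathcal H-C)$, after rescaling $\varepsilon$. ∎
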